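\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\rel}{\operatorname{rel}}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{corollary}{\indent Corollary}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\newtheorem{problem}{\indent Problem}

\begin{document}
\title{Undecidability of accessibility and controllability in the dynamical modelling of qubit chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state space model of a qubit network is built from the operators coupled to the measurement. For a chain, one would like to compute these operators for a few qubits and extend the result to any length $N$ by a repetition pattern. This paper shows that no algorithm can predict even their number in general. We consider open chains whose Hamiltonian terms are the translates of finitely many finite-range operators, each translate having its own coupling strength. For every Turing machine and every $\varepsilon>0$ we construct such a chain, with a range depending on both, and a measurement on its first qubits. If the machine never halts, the measurement has an exact model of order at most $(1+\varepsilon)^N$ at every length. If it halts, then for all large $N$ the chain is controllable and every model with coupling-independent state variables has order at least $4^N$. Hence eventual controllability is undecidable. So is eventual universality of a finite gate set on a line, which is known to be decidable when swaps are allowed. In contrast, when all terms are single Pauli strings of range at most $r$, one test at $N=18r+1$ decides eventual controllability.
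\end{abstract}

\section{INTRODUCTION}
Linear state space models are widely used in the identification and control of quantum networks. Their state variables are the expectations of an \emph{accessible set} of operators, obtained by repeatedly commuting the measurement with the Hamiltonian terms \cite{ZS}. Yu, Wang, Dong, Petersen and Xiang \cite{Yu} asked for an economical way to generate this set, and for a repetition pattern from which the model of an arbitrarily long chain can be written down. They exhibited such patterns for the exchange chain. The underlying question is whether the local interactions of a chain tell us, in any effective way, how much of a long chain a probe can see.

The available results suggest that they do. Accessible sets of several other chains are known for all lengths \cite{EBL}, as are the Lie algebras of translation-invariant two-local Pauli chains \cite{WKKB}. Lie algebras and orbits generated by Pauli strings have been classified \cite{ACEB,GHZ}. For general interactions, Jeandel \cite{Jea} found gate sets that become universal only after qubits are added. Ivanyos \cite{Iva} proved that this is decidable if gates may be applied to any qubits, that is, if swaps are free. In that setting it suffices to test a set of $r$-qubit gates on $16(r-1)+1$ qubits \cite{KFG}.

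We prove that on a chain without swaps no computable test length exists. Moreover, no algorithm separates chains that are eventually controllable, where the probe sees all $4^N$ operators, from chains where it never sees more than $(1+\varepsilon)^N$. The Hamiltonian has no special boundary terms, and its range is part of the input. We also prove a linear test length for chains of single Pauli strings, the setting to which \cite{Yu} reduces by decomposition. Undecidability is known for the spectral gap of chains \cite{BCLP} and for reaching a target with digitized controls \cite{BP}, and frustration-freeness in two dimensions has an uncomputable cutoff \cite{Shi}. To our knowledge, it has not been shown for the Lie algebraic controllability of chains.

The difficulty is that controllability concerns every state. A computation started at the probe is not enough, since a long stretch of idle tape would stay frozen. Every long bit string must be able to run the computation by itself, as in Hooper's immortality problem \cite{Hoo}. At the same time, malformed strings must remain invisible to the probe unless the machine halts. We meet both demands with a rewriting system that simulates itself and whose well-formed words can always be erased. The self-simulation idea is due to G\'acs \cite{Gac} and to Durand, Romashchenko and Shen \cite{DRS}. Running a deterministic machine by undirected rules goes back to Post \cite{Post}. Finitely many relations must also act on all long words in the finitely presented nil semigroups and algebras of \cite{IK,OAI}; those results are not used here.

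Section \ref{Sec2} states the problem and Section \ref{Sec3} contains the results. Examples follow in Section \ref{Sec4} and concluding remarks in Section \ref{Sec5}. The rewriting system is constructed in the Appendix.

\section{Problem Formulation}\label{Sec2}

\subsection{State space equations and accessible spaces}
Let $\mathcal K$ be a finite list of Hermitian operators with entries in $\mathbb Q(\mi)$, each acting on at most $r$ consecutive qubits. We call $r$ the \emph{range}. For an open chain of $N\ge r$ qubits, the \emph{Hamiltonian set} $\digamma_N=\{H_j\}$ consists of all translates of these operators that fit in the chain. The Hamiltonian is
\begin{equation}
H=\sum_j h_jH_j,\qquad h_j\in\mathbb R.
\end{equation}
Let $M$ be an observable on a fixed number of qubits at the left end.

\begin{definition}
The \emph{accessible space} $V_N$ is the smallest real space of Hermitian operators that contains $M$ and is invariant under $O\mapsto\mi[H_j,O]$ for all $j$.
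\end{definition}

If $O_1,O_2,\dots$ is a basis of $V_N$, the expectations $x_k=\operatorname{Tr}(O_k\rho)$ and the output $y=\operatorname{Tr}(M\rho)$ satisfy
\begin{equation}\label{model}
\dot{\mathbf x}=\sum_j h_jA_j\mathbf x,\qquad y=C\mathbf x.
\end{equation}
Conversely, suppose the expectations of some fixed operators satisfy \eqref{model} for all couplings and all states. Then their span contains $V_N$. Thus $\dim V_N$ is the least order of a model with coupling-independent state variables.

\begin{remark}
If $M$ and all terms are Pauli strings, the accessible set of \cite{ZS,Yu} is a basis of $V_N$. In general, decomposing them into Pauli strings gives a set whose span contains $V_N$ and may be larger.
\end{remark}

\subsection{Problem formulation}
The chain of length $N$ is \emph{controllable} if the Lie algebra generated by the $\mi H_j$ contains $\mathfrak{su}(2^N)$. Time-dependent couplings then produce every unitary up to a phase. The list $\mathcal K$ is \emph{eventually controllable} if this holds for some $N\ge\max(r,2)$. It then holds for all larger $N$, because the special unitary algebras of two overlapping intervals generate that of their union. For a given $N$, both $\dim V_N$ and controllability are found by linear algebra.

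\begin{problem}\label{P1}
Given $\mathcal K$ and $M$, determine the growth of $\dim V_N$ with $N$, and decide whether $\mathcal K$ is eventually controllable.
\end{problem}

\section{Main results}\label{Sec3}
Throughout, a Turing machine $T$ is run on the empty input.

\begin{theorem}\label{main}
Given a Turing machine $T$ and a rational $\varepsilon>0$, one can compute a list $\mathcal K$ of some range $r$, and a projector $M$ on the first $r/4$ qubits, with the following properties.
\begin{enumerate}
\item If $N\ge r$ and $T$ does not halt within $N$ steps, then $\dim V_N\le(1+\varepsilon)^N$.
\item If $T$ halts, then for all sufficiently large $N$ the chain is controllable and $\dim V_N=4^N$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
With the range as part of the input, no algorithm performs any of the following tasks.
\begin{enumerate}
\item Decide whether $\mathcal K$ is eventually controllable.
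\item Approximate $\limsup_N(\dim V_N)^{1/N}\in[1,4]$ within a fixed additive error less than $3/2$.
\item Decide whether the translates of a finite set of gates, each acting on consecutive qubits and having entries in $\mathbb Q(\mi)$, are universal on some open chain of at least $r$ qubits.
\end{enumerate}
\end{corollary}

We first describe the rewriting system and turn it into a chain. We then prove the two parts of Theorem \ref{main}, and finally treat Pauli strings.

\subsection{A rewriting system with erasable words}
Consider a finite alphabet in which each letter has a left and a right \emph{colour}. A word is \emph{matched} if any two neighbouring letters show the same colour on the bond between them.

\begin{definition}
A \emph{rewriting system} is such an alphabet with a partial map $f$ from matched pairs to matched pairs that preserves the two outer colours. Pairs in the domain of $f$ are \emph{allowed}, and all other pairs are \emph{forbidden}. A \emph{move} replaces a subword $xy$ by $f(xy)$, or conversely. We write $w\sim w'$, and call the words equivalent, if moves lead from $w$ to $w'$. A word is \emph{dead} if it is equivalent to a word containing a forbidden pair, and \emph{alive} otherwise.
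\end{definition}

Subwords of alive words are alive. Our systems have a distinguished colour $\partial$, and exactly one letter $b$ has this colour on both sides. A matched word with both outer colours $\partial$ is \emph{closed}.

\begin{proposition}\label{core}
From $T$ one can compute a rewriting system $R$ such that:
\begin{enumerate}
\item[(a)] $b^n$ is alive whenever $T$ does not halt within $n$ steps;
\item[(b)] every alive closed word of length $n$ is equivalent to $b^n$;
\item[(c)] if $T$ halts, there is $L\ge2$ such that every word of length at least $L$ is dead.
\end{enumerate}
\end{proposition}

The proof is given in the Appendix.

\subsection{Construction of the chain}
Introduce a new colour $\circ$. Let $\mathcal A$ consist of the letters of $R$ in which any side of colour $\partial$ may be recoloured $\circ$. Reading $\circ$ as $\partial$ gives the \emph{underlying} letter. A letter with right colour $\circ$ is a \emph{port}. Let $b_\circ$ be $b$ with colours $(\circ,\circ)$, and let $b_\partial$ be $b$ with colours $(\partial,\circ)$. A pair over $\mathcal A$ is \emph{legal} if it is matched and its underlying pair is allowed.

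Choose an odd $m=2p+5$ so large that $2^p\ge|\mathcal A|$ and $|\mathcal A|^{3/m}\le1+\varepsilon$. Give the letters that are not ports distinct $p$-bit names. A port receives the name of the letter obtained by changing its right colour to $\partial$. A letter $u$ with name $a_1\cdots a_p$ has the $m$-bit \emph{codeword}
\begin{equation}
\gamma(u)=1110\;a_10\,a_20\cdots a_p0\;e,
\end{equation}
where $e=0$ if $u$ is a port and $e=1$ otherwise. Words are encoded by concatenation. Inspection of the occurrences of $111$ gives the following property.

\smallskip
\noindent(S) \emph{Let $w$ end in a port and let $\gamma(w)$ be followed by arbitrary bits. Then $1^m$ cannot begin inside $\gamma(w)$, and a codeword can begin inside $\gamma(w)$ only at the first bit of one of its letters.}
\smallskip

Call a string of $2m$ bits \emph{bad} if it contains no codeword, or if it begins with the codeword of a port and its second half is not the codeword of a letter with left colour $\circ$. Let $\Pi$ project onto the span of the bad strings. Write $X(z,z')=\ket z\bra{z'}+\ket{z'}\bra z$. The list $\mathcal K$ consists of the following operators.
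\begin{enumerate}
\item[K1.] $X(\gamma(uv),\gamma(u'v'))$, for each legal pair $uv$ in which $u$ is not a port. Here $u'v'$ is obtained by applying $f$ to the underlying pair and restoring the outer colours of $uv$. The term is omitted if $u'v'=uv$.
\item[K2.] $X(0\gamma(b_\circ),1\gamma(b_\partial))$.
\item[K3.] $X(\gamma(u)z,1^{2m})$, where $u$ is not a port and $z\in\{0,1\}^m$ is not the codeword of any $v$ with $uv$ legal.
\item[K4.] $\Pi\otimes P$, for each Pauli string $P$ on $2m$ qubits.
\item[K5.] $\ket{1^{2m}}\bra{1^{2m}}\otimes P$, for each non-identity Pauli string $P$ on one or two qubits.
\item[K6.] The one-qubit operator $Z$.
\end{enumerate}
The range is $r=4m$, and the measurement is
\begin{equation}
M=\ket{\gamma(b_\circ)}\bra{\gamma(b_\circ)}
\end{equation}
on the first $m$ qubits.

Terms K1 perform the moves of $R$, but never across a bond of colour $\circ$. Term K2 \emph{links} a port to a following $b_\circ$ by recolouring their bond $\partial$, or \emph{unlinks} them. Terms K3--K5 turn errors into runs of ones.

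\subsection{The accessible space before halting}
Let $\mathcal C_n$ be the set of matched words of length $n$ over $\mathcal A$ that have both outer colours $\circ$ and an alive underlying word. Let $\mathcal W_N$ be the complex span of the operators
\begin{equation}\label{O}
O=\ket{\gamma(w)}\bra{\gamma(w')}\otimes I,\qquad w,w'\in\mathcal C_n,\ mn\le N.
\end{equation}

\begin{lemma}\label{small}
If $T$ does not halt within $N$ steps, then $[G,\mathcal W_N]\subseteq\mathcal W_N$ for every $G\in\digamma_N$.
\end{lemma}
\begin{proof}
Let $O$ be as in \eqref{O} and let $G$ begin at qubit $k$. If $k>mn$, the two operators commute, so assume $k\le mn$. For every type except K4 we show $GO\in\mathcal W_N$. This suffices, since $\mathcal W_N$ is closed under adjoints. Type K6 multiplies $O$ by a sign.

\emph{Types K1, K3 and K5.} Each string on which such a term is nonzero begins with $1^m$ or with the codeword of a letter that is not a port. By (S), $GO=0$ unless $k$ is the first bit of a letter of $w$ other than the last. That letter and the next form a legal pair. So K3 and K5 give zero, and K1 gives zero or replaces $w$ by another word of $\mathcal C_n$.

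\emph{Type K2.} If $k<mn$, then by (S) the term gives zero or switches a bond of $w$ between $\circ$ and $\partial$. This preserves $\mathcal C_n$. If $k=mn$, then
\[
GO=\ket{\gamma(\tilde w)}\bra{\gamma(w'b_\circ)}\otimes I,
\]
where $\tilde w$ is $wb_\circ$ with its last bond linked. By Proposition \ref{core}(b), both underlying words are equivalent to $b^{n+1}$. This word is alive by Proposition \ref{core}(a), so $\tilde w,w'b_\circ\in\mathcal C_{n+1}$.

\emph{Type K4.} The last codeword of $\gamma(w)$ begins at $k_0=m(n-1)+1$. Suppose $k<k_0$. The $2m$ control bits then contain a codeword. If they begin with a port, then by (S) it is followed by a matching letter of $w$. So they are not bad. The same holds for $w'$, and $GO=OG=0$.

If $k=k_0$, the control bits are bad exactly when the $m$ bits after $\gamma(w)$ do not encode a letter with left colour $\circ$. If $k>k_0$, then by (S) they are bad exactly when their part beyond $\gamma(w)$ contains no codeword. In both cases the condition does not depend on $w$, and $P$ acts beyond qubit $mn$. Hence $G$ acts on $\ket{\gamma(w)}\otimes\ket\psi$ and on $\ket{\gamma(w')}\otimes\ket\psi$ by the same operator on $\ket\psi$. Therefore $[G,O]=0$.
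\end{proof}

\subsection{Controllability after halting}
Join two bit strings of equal length if a translate of an element of $\mathcal K$ has a nonzero matrix entry between them. Write $z\approx z'$ if they lie in the same component of this graph. This relation is preserved when the same bits are added on either side.

\begin{lemma}\label{connected}
If $T$ halts and $N\ge(4L+3)m$, then $z\approx1^N$ for every $z\in\{0,1\}^N$.
\end{lemma}
\begin{proof}
By K5, a run $1^{2m}$ can be extended to the right as far as we wish. We proceed in three steps.

\emph{Step 1.} Let $w$ be a matched word with no inner bond of colour $\circ$, and suppose its underlying word is dead. Then $\gamma(w)\approx1^{m|w|}$. Indeed, K1 leads to a forbidden pair, which K3 turns into $1^{2m}$. We extend this run to the right end. The letters to its left are not ports, and $1^m$ is not a codeword, so K3 converts them one at a time.

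Linking $b_\circ^L$ from left to right gives such a word, by Proposition \ref{core}(c). Thus
\begin{equation}\label{raw}
\gamma(b_\circ^L)\approx1^{mL}.
\end{equation}

\emph{Step 2.} By \eqref{raw} and K2,
\[
0\,1^{mL}\approx0\,\gamma(b_\circ^L)\approx1\,\gamma(b_\partial b_\circ^{L-1})\approx1^{mL+1}.
\]
For the last relation, link the remaining bonds and apply Step 1. So a run of at least $mL$ ones can also be extended to the left.

\emph{Step 3.} Every string $z$ of length $(3L+3)m$ is connected to one containing $1^{2m}$. Suppose not. Then $z$ has no bad substring followed by $2m$ further bits, since K4 could overwrite them with ones. Also K3 applies nowhere in $z$. So the first $2m$ bits contain a codeword, and each codeword beginning among the first $(3L-1)m+1$ bits is followed by a matching one. Hence $z$ contains $\gamma(w)$ for a matched word $w$ of length $3L$.

Cut $w$ at its bonds of colour $\circ$. By Step 1 each piece has an alive underlying word, and so has length less than $L$. The pieces other than the first and last therefore have total length greater than $L$. Their underlying words are closed. By Proposition \ref{core}(b), K1 turns each of them into a linked power of $b$. Unlinking from right to left produces $\gamma(b_\circ^L)$, and \eqref{raw} gives a contradiction.

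Now apply Step 3 to the first $(3L+3)m$ bits of a string of length $N$. Extend the resulting run to the right end, where it has length at least $mL$, and then to the left end by Step 2.
\end{proof}

The next proof ends with a Lie algebra form of the familiar argument that glues special unitary groups of subspaces \cite{AB}.

\begin{lemma}\label{lie}
Under the assumptions of Lemma \ref{connected}, the chain is controllable.
\end{lemma}
\begin{proof}
Let $\mathfrak h$ be the complex Lie algebra generated by $\digamma_N$. It is closed under adjoints, and it suffices to show $\mathfrak h\supseteq\mathfrak{sl}(2^N)$. A subspace invariant under all the terms K6 is spanned by bit strings. So $\mathfrak h$ acts irreducibly, by Lemma \ref{connected}.

Let $\Pi_j$ project the first $j$ qubits onto $1^j$. We claim that $\Pi_j\otimes\mathfrak{sl}(4)\subseteq\mathfrak h$ for $2m\le j\le N-2$, where $\mathfrak{sl}(4)$ acts on qubits $j+1,j+2$. The case $j=2m$ is K5. Suppose the claim holds for some $j<N-2$, and consider the set of $B\in\mathfrak{sl}(4)$ with $\Pi_{j+1}\otimes B\in\mathfrak h$. It contains $Z\otimes I$ by the claim for $j$. It is an ideal, as one sees by commuting with the terms K5 whose control bits end at qubit $j+1$. So it is all of $\mathfrak{sl}(4)$, which proves the claim.

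For a subspace $E$, let $\mathfrak{sl}(E)$ act as zero on $E^\perp$. The case $j=N-2$ gives a four-dimensional $E$ with $\mathfrak{sl}(E)\subseteq\mathfrak h$. Enlarge $E$ to be maximal with this property. Since $\dim E\ge3$, the module $E^*$ is not isomorphic to $E$, to the adjoint module or to the trivial module. Hence $\operatorname{Hom}(E,E^\perp)$ is an isotypic component for the adjoint action of $\mathfrak{sl}(E)$ on all operators.

The projection of $\mathfrak h$ onto this component therefore lies in $\mathfrak h$ and equals $\operatorname{Hom}(E,E')$ for some $E'\subseteq E^\perp$. Together with its adjoints and $\mathfrak{sl}(E)$, it generates $\mathfrak{sl}(E\oplus E')$. Maximality gives $E'=0$. So $E$ is invariant under $\mathfrak h$, and is the whole space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $M\in\mathcal W_N$. In case 1), Lemma \ref{small} gives
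\[
\dim V_N\le\sum_{1\le n\le N/m}|\mathcal A|^{2n}\le|\mathcal A|^{3N/m}\le(1+\varepsilon)^N.
\]
In case 2), Lemma \ref{lie} shows that $V_N$ is invariant under $\mathfrak{su}(2^N)$. It contains $M$, which is neither scalar nor traceless. So it contains every Hermitian operator.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\varepsilon\le1$. If $T$ never halts, then $\dim V_N\le2^N$ for all $N\ge r$, so the chain is never controllable. Thus an algorithm for 1) would decide halting. An algorithm for 2) with error $\eta<3/2$ would do so once $\varepsilon<3-2\eta$.

For 3), every $G\in\mathcal K$ satisfies $G^3=G$. With $\cos\theta=3/5$ and $\sin\theta=4/5$, the gate
\[
e^{\mi\theta G}=I-\tfrac25G^2+\tfrac45\mi G
\]
has entries in $\mathbb Q(\mi)$. Since $\theta/\pi$ is irrational, its powers are dense in $\{e^{\mi tG}:t\in\mathbb R\}$. If $T$ halts, these gates are therefore universal for large $N$. Otherwise conjugation by them preserves $V_N$, which contains a non-scalar operator and has dimension at most $2^N$. They are then not universal.
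\end{proof}

\subsection{Special consideration for Pauli strings}
The terms K1--K5 include sums of many Pauli strings that share one coupling strength. This is unavoidable.

\begin{proposition}\label{pauli}
Let $\mathcal K$ consist of non-identity Pauli strings of range at most $r$. If $\mathcal K$ is eventually controllable, then it is controllable for all $N\ge18r+1$.
\end{proposition}
\begin{proof}
Identify Pauli strings with vectors in $\mathbb F_2^{2N}$, with the symplectic form $\langle\cdot,\cdot\rangle$. The Lie algebra is spanned by the orbits of the terms under the group generated by the transvections $x\mapsto x+\langle x,v\rangle v$, $v\in\digamma_N$ \cite{ACEB,GHZ}. For $N\ge2$, controllability therefore requires that:
\begin{enumerate}
\item[(i)] the terms span $\mathbb F_2^{2N}$;
\item[(ii)] no quadratic form with polarization $\langle\cdot,\cdot\rangle$ equals $1$ on all terms;
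\item[(iii)] the graph joining anticommuting terms is connected.
\end{enumerate}

For odd $N\ge3$ these conditions suffice. By (i) and (iii) the group is irreducible. McLaughlin \cite{McL} proved that an irreducible subgroup of $\mathrm{Sp}(2N,2)$ generated by transvections is $\mathrm{Sp}(2N,2)$, an orthogonal group, or a symmetric group of degree $2N+1$ or $2N+2$ on its deleted permutation module. For odd $N$ all but the first preserve a quadratic form with nondegenerate polarization; for the symmetric groups it is half the Hamming weight. An invertible map commuting with the transvections fixes every term, so by (i) this polarization is $\langle\cdot,\cdot\rangle$. Invariance then forces the form to equal $1$ on all terms, against (ii). So the group is $\mathrm{Sp}(2N,2)$, which is transitive on nonzero vectors.

By assumption (i)--(iii) hold for all large $N$. It remains to verify them at $N=18r+1$. Consider translation-invariant affine constraints of range $r$ on $\mathbb F_2^{2N}$. Let $Y_N$ be the set of restrictions of solutions to the first $r$ sites. These affine spaces decrease, and $Y_N$ determines $Y_{N+1}$ by a rule independent of $N$. So they are constant from $N=3r+1$ on, and from $N=3r$ on if the constraints are linear.

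The quadratic forms excluded in (ii) are the solutions of such a system, so (ii) holds for $N\ge3r+1$. The vectors orthogonal to all terms are the solutions of a linear system. On $3r$ sites they therefore vanish at the first site and, symmetrically, at the last. Hence (i) holds for $N\ge n:=6r$.

For (iii), consider the $\mathbb F_2$-valued functions on terms that are constant on components. On $n$ sites there are at most $n$ components, since by (i) their spans form an orthogonal decomposition. The same stabilization argument shows that on $2n$ sites such a function is constant on the terms in the first $n$ sites, and likewise in the last $n$ sites. For $N\ge3n$, every interval of $n$ sites is the first or last half of an interval of $2n$ sites. So the function is constant, and (iii) holds.
\end{proof}

\section{Illustrative examples}\label{Sec4}

\paragraph{\textbf{The exchange chain}}
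Take $\mathcal K=\{X\otimes X+Y\otimes Y\}$ and $M=Z_1$, as in \cite{Yu}. The decomposed accessible set has $N^2$ elements. After the Jordan--Wigner transformation and a change of phases, the terms generate $\mathfrak{so}(N)$ on the one-particle space, and $M$ corresponds to a real rank-one projector. Hence $V_N$ corresponds to the real symmetric matrices and has dimension $N(N+1)/2$. Both counts follow a pattern visible in short chains.

\paragraph{\textbf{A chain with a late transition}}
Let $B$ be any computable function, such as a tower of exponentials, and fix $\varepsilon$. Some chain of Theorem \ref{main}, of range $r$, has $\dim V_N\le(1+\varepsilon)^N$ for all $r\le N\le B(r)$ and yet is eventually controllable. Otherwise every halting machine would halt within $B(r)$ steps, and halting would be decidable. A growth law observed at all lengths up to $B(r)$ can thus fail later.

\paragraph{\textbf{A chain with an unprovable bound}}
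Let $T$ search for a contradiction in ZFC set theory, and take $\varepsilon=1/100$. If ZFC is consistent, the resulting chain has a model of order at most $1.01^N$ for every $N\ge r$ and is never controllable. By G\"odel's second incompleteness theorem, ZFC then proves neither statement.

\section{Conclusion}\label{Sec5}
The local interactions of a qubit chain do not determine, by any algorithm, whether its long versions have small state space models or are fully controllable. Methods based on repetition patterns must therefore use additional structure. For eventual controllability, Pauli strings provide such structure, as do free swaps.

The range in Theorem \ref{main} grows with the machine, and nothing is claimed for a fixed range. The lower bound $4^N$ concerns state variables chosen independently of the couplings. We do not know whether $(1+\varepsilon)^N$ can be replaced by a polynomial while controllability is retained in the halting case.

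\appendix[Proof of Proposition \ref{core}]
We first show that a rule acting on long windows can be carried out by a rule on pairs with few letters. We then let the window rule imitate a larger copy of the pair rule.

\subsection*{A. From windows to pairs}
Fix a deterministic automaton with finite state set $\mathcal S$ and partial transition function $\delta$ on an alphabet $\Gamma_0$. The triples $(c,s,\delta(c,s))$ are the \emph{idle letters}, with label $s$ and colours $c,\delta(c,s)$. A matched word of idle letters is a \emph{path}.

Let $U$ be a deterministic machine with tape alphabet $\Gamma\supseteq\Gamma_0$. It works on $W\ge3$ cells, senses both ends, and moves by one cell in each step. It starts at cell $1$ in state $q_0$, and has no transition from its final state $q_f$. It \emph{accepts} $z\in\Gamma^W$ if it reaches $q_f$ at cell $1$ within $\tau$ steps. The tape is then denoted $U(z)$. We assume:

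\smallskip
\noindent($*$) \emph{If $U$ accepts $z$ and $c,c'\in\mathcal S$, then $z$ labels a path from $c$ to $c'$ if and only if $U(z)$ does.}
\smallskip

A \emph{window} is a subpath of length $W$. It is forbidden if $U$ does not accept its label $z$. Otherwise a \emph{window move} exchanges it with the path that has label $U(z)$ and the same ends. A path is \emph{window-alive} if no sequence of window moves leads to a forbidden window.

We define a rewriting system. Its colours are the elements of $\mathcal S$ and new colours $\alpha_x,\beta_x$ for $1\le x<W$. Below, $\alpha_0$ and $\beta_W$ stand for arbitrary elements of $\mathcal S$, and $s\in\Gamma$. Besides the idle letters there are:
\begin{itemize}
\item \emph{cells} $(\alpha_{x-1},s,\alpha_x)$ for $1\le x<W$, and $(\beta_{x-1},s,\beta_x)$ for $1<x\le W$;
\item \emph{running heads} $(\alpha_{x-1},(s,q,t),\beta_x)$, where $1\le x\le W$, $q$ is a state of $U$ and $0\le t\le\tau$;
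\item \emph{locking heads} $(c,s,\beta_x)$, where $c\in\mathcal S$ and $1\le x<W$.
\end{itemize}
On matched pairs, $f$ is given by four rules.
\begin{enumerate}
\item \emph{Lock.} Suppose the first letter is idle, and the second is a locking head with right colour $\beta_x$, $x\ge2$, or is idle, in which case put $x=W$. Recolour the middle bond $\beta_{x-1}$.
\item \emph{Start.} If the first letter is $(c,s,\beta_1)$, change its label to $(s,q_0,0)$.
\item \emph{Step.} A running head with $t<\tau$ and the neighbouring cell to which $U$ moves are updated by the transition of $U$. The clock $t$ increases by one, and the middle bond switches between $\beta_x$ and $\alpha_x$, where $x$ is its index.
\item \emph{Finish.} If the first letter is $(c,(s,q_f,t),\beta_1)$, change its label to $s$.
\end{enumerate}
Two kinds of matched pairs are forbidden, overriding these rules. The first contains a running head that can neither step nor finish. The second begins with a locking head and is not a value of Lock. On all remaining matched pairs $f$ is the identity.

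The index of a new colour increases by one from each bond to the next. So in a matched word, any $W$ consecutive bonds include one with colour in $\mathcal S$. A matched word $w$ with outer colours in $\mathcal S$ splits uniquely into idle letters and \emph{zones}. A zone is either a locking head followed by cells, or a configuration of $U$ on $W$ cells.

Define the \emph{release} $\rel(w)$ as follows. Run every configuration until it finishes. Then replace every zone by the path having its tape as label and the same outer colours. The release is undefined if a run cannot finish or such a path does not exist.

\begin{lemma}\label{window}
A matched word $w$ with outer colours in $\mathcal S$ is alive if and only if $\rel(w)$ is defined and window-alive. In that case $w\sim\rel(w)$. Paths joined by window moves are equivalent.
\end{lemma}
\begin{proof}
The clock ensures that every run finishes or reaches a forbidden pair. A locking head can be moved to the right by reversing Lock, until it disappears or a forbidden pair appears. Its zone then becomes the required path. So an alive $w$ is equivalent to $\rel(w)$.

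A window move is carried out by locking the window from right to left, starting, running, finishing and reversing Lock. On a forbidden window this procedure reaches a forbidden pair. This proves the last assertion, and shows that $\rel(w)$ is window-alive if $w$ is alive.

Conversely, consider the words whose release is defined and window-alive. They contain no forbidden pair, so it suffices to show that this set is preserved by moves in both directions. Lock, Step and Finish change neither the release nor whether it is defined.

Consider Start on a zone with tape $z$. If the word before the move is in the set, then $z$ labels a window that is not forbidden. So the release after the move is defined and differs by a window move. If the word after the move is in the set, then $U$ accepts $z$ and $U(z)$ labels a path between the outer colours. By ($*$) so does $z$, and again the releases differ by a window move.
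\end{proof}

\subsection*{B. The self-simulating family}
Let $\Gamma_0=\{b,0,1,o_\partial,o_\iota,e_\partial,e_\iota\}$. For $Q\ge3$, take the automaton with states $\partial$, $\iota$ and $(p,\kappa)$, where $1\le p<Q$ and $\kappa\in\{\partial,\iota\}$. Its transitions are
\begin{align*}
\delta(\partial,b)&=\partial, \qquad \delta(\kappa,o_\kappa)=(1,\kappa),\\
\delta((p,\kappa),a)&=(p+1,\kappa) \quad (a\in\{0,1\},\ p<Q-1),\\
\delta((Q-1,\kappa),e_{\kappa'})&=\kappa' \quad ((\kappa,\kappa')\ne(\partial,\partial)).
\end{align*}
A \emph{block} is a path of length $Q$ labelled by $o_\kappa$, then $Q-2$ bits, then $e_{\kappa'}$. A closed path splits uniquely into letters $b$ and \emph{territories}. A territory is a closed sequence of at least two blocks joined by bonds of colour $\iota$.

For a machine $U$, let $R_Q$ be the system of Part A with this automaton, $W=2Q$ and $\tau=Q^3$. Its only letter with both colours $\partial$ is $b$. Its letters have binary names of length $O(\log Q)$. Given $Q$ and the table of $U$, one can recognize names, read colours and evaluate $f$ in time polynomial in $\log Q$ and the size of the table. This requires looking up transitions of $U$, but never running $U$.

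For large $Q$, encode the letters of $R_{Q+1}$ as paths of $R_Q$. Put $\enc(b)=b^Q$. For $x\ne b$, let $\enc(x)$ be the block containing the name of $x$, padded by $10\cdots0$. It begins with $o_\partial$ exactly when $x$ has left colour $\partial$, and ends with $e_\partial$ exactly when $x$ has right colour $\partial$. We also write $\enc$ for the labels of these paths.

Call $Q$ \emph{terminal} if $T$ halts within $\lfloor\log_2Q\rfloor$ steps. Call a tape of length $2Q$ \emph{aligned} if each half is $b^Q$ or begins with $o_\partial$ or $o_\iota$. We require $U$ to act as follows for all $Q\ge Q_0$.
\begin{enumerate}
\item If $Q$ is terminal, or a symbol outside $\Gamma_0$ occurs, it does not accept.
\item Otherwise, if the tape is not aligned, it accepts the tape unchanged.
\item Otherwise it accepts only if the tape is $\enc(xy)$ for an allowed pair $xy$ of $R_{Q+1}$. The output is then $\enc(f(xy))$.
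\end{enumerate}

This specification refers to the table of $U$. By Kleene's recursion theorem, used as in \cite{DRS}, we can construct a machine that prints its own table on a spare track, in time and space independent of $Q$. It then counts the cells, checks the format and copies the two names, rejecting names that are too long. It simulates $T$ for $\lfloor\log_2Q\rfloor$ steps, evaluates $f$, writes the result and clears the spare tracks.

Counting and copying take $O(Q^2)$ steps. The remaining work takes time and space polynomial in $\log Q$. All these bounds can be computed from $T$. So we can compute $Q_0\ge3$ such that, for $Q\ge Q_0$, the names fit in a block and $U$ meets the specification within $2Q$ cells and $Q^3$ steps.

Condition ($*$) is clear in case 2). In case 3), the input and the output each label exactly one path. The ends of these paths are determined by the outer colours of $xy$, which $f$ preserves. So ($*$) holds, and Lemma \ref{window} applies to every $R_Q$ with $Q\ge Q_0$.

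For non-terminal $Q$, a move of $R_{Q+1}$ is a window move on encodings, and a forbidden pair or an invalid block gives a forbidden aligned window. This has the following consequence.

\smallskip
\noindent(E) \emph{Let $Q$ be non-terminal and let $\enc(u)$ be a path. If $u\sim u'$, then $\enc(u)\sim\enc(u')$. If $u$ is dead, so is $\enc(u)$. In an alive path, any sequence of at least two consecutive blocks is $\enc(u)$ for an alive word $u$.}

\subsection*{C. Verification of the three properties}
We take $R=R_{Q_0}$ and prove the properties in the order (b), (c), (a).

\emph{Property (b).} We use induction on $n$, for all $Q\ge Q_0$ together. By Lemma \ref{window}, an alive closed word is equivalent to a closed path. Consider one of its territories. It contains a window, so $Q$ is not terminal. By (E) it equals $\enc(u)$ for an alive word $u$ of length $k<n$, and $u$ is closed. By induction $u\sim b^k$, so the territory is equivalent to $b^{Qk}$. Doing this for every territory gives $b^n$.

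\emph{Property (c).} If $T$ halts, all large $Q$ are terminal. We show by downward induction on $Q$ that alive words of $R_Q$ have bounded length. Removing fewer than $W$ letters from each end of a long alive word and applying Lemma \ref{window} gives an alive path. So it suffices to bound alive paths. For terminal $Q$ they have length less than $W$.

Let $Q$ be non-terminal, and suppose all words of $R_{Q+1}$ of length at least $L'\ge2$ are dead. A path of length $Q(L'+2)$ with no inner bond of colour $\partial$ contains $L'$ consecutive blocks, and is dead by (E). So removing at most $Q(L'+2)$ letters from each end of a long alive path leaves an alive closed path. By (b) it is equivalent to some $b^k$. Finally $k<QL'$, because $b^{QL'}=\enc(b^{L'})$ is dead by (E).

\emph{Property (a).} We prove by induction on $n$, for all $Q\ge Q_0$, that $b^n$ is alive in $R_Q$ whenever $Q+n$ is not terminal. Then $Q$ is not terminal either. Call a closed path of length $n$ \emph{good} if each of its territories is $\enc(u)$ for an alive word $u$. The path $b^n$ is good. By Lemma \ref{window}, it suffices to show that good paths contain no forbidden window and remain good under window moves in both directions.

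A window that is not aligned is accepted unchanged, and is not the output of any other window. So consider an aligned window in a good path, and the smallest closed subpath containing it. This subpath consists of one or two pieces, each a territory or $b^Q$. It therefore equals $\enc(u)$, where $u$ is a concatenation of one or two alive closed words of $R_{Q+1}$.

By (b), $u\sim b^k$ with $k\le n/Q<n$. Since $(Q+1)+k\le Q+n$, the induction hypothesis shows that $u$ is alive. Hence the window encodes an allowed pair and is not forbidden. A window move there, in either direction, replaces $\enc(u)$ by $\enc(u')$ with $u'\sim u$. The new territories encode subwords of the alive word $u'$, so the path remains good. This completes the induction.

Now suppose that $T$ does not halt within $n$ steps. If $n<2Q_0$, then $b^n$ contains no window and is alive by Lemma \ref{window}. Otherwise $\log_2(Q_0+n)\le n$, so $Q_0+n$ is not terminal and $b^n$ is alive in $R$. This proves Proposition \ref{core}. \hfill$\square$

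\end{document}
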